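# Hidden regular variation beyond two dimensions: sharp joint tail bounds from bivariate information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far bivariate tail information controls the joint tail of a larger system of risks. If $d$ risks with continuous margins are pairwise independent, then all of them exceed their $(1-s)$-quantiles with probability at most $s^2$. This bound is optimal at every fixed small level $s$. We show that hidden regularly varying models attain the order $s^2$ in every dimension, but cannot attain the constant $1$ when $d\ge3$. The largest possible lower limit $c_d$, as $s\downarrow0$, of this probability divided by $s^2$ satisfies
$$c_3=3-\frac3{\sqrt2},\qquad c_d=\frac14+(1+o(1))\sqrt{\frac{\log d}{18d}}\quad(d\to\infty).$$
The same constants are sharp among copulas whose pairs share a tail order $\kappa>1$, a slowly varying function and the tail order function $(xy)^{\kappa/2}$. Under $k$-wise independence the corresponding constants tend to $(k-1)^{k-1}/k^k$, and we characterize all joint tail limits at the scale $s^k$. For pairwise independent risks with a common tail of index $\alpha>1$ and a joint tail limit at the scale $s^2$, we also find the sharp large-system constant for the average expected loss in a joint default.

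*Keywords:* asymptotic tail independence, copula models, expected shortfall, hidden regular variation, pairwise independence, systemic risk

## 1. Introduction

When two risks are asymptotically tail independent, their joint extremes can be described through hidden regular variation [15, 19] or through the tail order function of their survival copula [12, 13]. Das and Fasen-Hartmann [6] connect the two descriptions for pairs of risks. Under integrability conditions, they then derive the limit behavior of the Marginal Expected Shortfall (MES) and several of its variants. One variant conditions on all risks being large. For $\boldsymbol Z=(Z_1,\dots,Z_d)$ it reads
$$\mathrm{MES}^{\min}_i(p)=\mathbb E\{Z_i\mid \min\boldsymbol Z>\mathrm{VaR}_{1-p}(\min\boldsymbol Z)\},\tag{1.1}$$
where $\mathrm{VaR}_{1-p}$ is the $(1-p)$-quantile. The additive models of [6] rest on the joint tail of two independent heavy-tailed risks [6, Lemma 3.1], and the case $d>2$ is left there for future work.

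We ask how far the bivariate description reaches when it holds for every pair in a larger system. Consider first pairwise independent risks with continuous margins, and let $N(s)$ count those above their $(1-s)$-quantiles. Markov's inequality applied to $N(s)(N(s)-1)$ gives
$$\Pr(N(s)\ge j)\le\frac{d(d-1)}{j(j-1)}\,s^2,\qquad 3\le j\le d.\tag{1.2}$$
For each sufficiently small $s$, some pairwise independent vector attains equality. Hidden regular variation, however, concerns one distribution at all small levels, and the extremal distributions for different levels turn out to be incompatible.

We show that every pairwise independent vector satisfies
$$\liminf_{s\downarrow0}\frac{\Pr(N(s)\ge j)}{s^2}\le c_j\,\frac{d(d-1)}{j(j-1)},\qquad c_3=3-\frac3{\sqrt2},\quad c_j=\frac14+(1+o(1))\sqrt{\frac{\log j}{18j}}.\tag{1.3}$$
We also construct exactly pairwise independent vectors for which the ratio equals this bound at all small $s$. Thus the rate obtained from bivariate theory cannot be improved in any dimension. The constant can be improved, and in a large system it improves by a factor tending to four.

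The bound for $j=d$ extends to pairs with a common tail order function. As to the risk measure (1.1), our models with Pareto margins of index $\alpha>1$ give the growth rate $p^{-1/(2\alpha)}$, whereas mutual independence gives $p^{-1/(d\alpha)}$.

Bounds at a fixed level under limited independence have been studied extensively; see [1, 17, 18, 20], and [16] for trivariate copulas. To our knowledge, (1.2) was the best available bound for the left side of (1.3). Optimization with prescribed multivariate margins is the multistochastic transport problem of Gladkov, Kolesnikov and Zimin [11], and our problem is a scale-invariant relative of theirs. Das and Fasen-Hartmann [8] distinguish pairwise, $k$-wise and mutual asymptotic independence. Copulas with dependent pairs whose joint tails have the same order in all dimensions appear in [13] and [7, Example 2.15]. Bounds on expected shortfall given the pair distributions are considered under log-concavity in [21].

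Our upper bound for large $d$ adapts the smoothing argument of Erdős and Turán [10] for Sidon sets; see [5] for refinements of that argument. We claim no novelty for the linear smoothing window or its link with renewal theory, which also arise in the study of Sidon sets.

Section 2 fixes notation. Section 3 reduces the problem to homogeneous measures and constructs the models. The constants are evaluated in Section 4, and Section 5 treats risk measures and additive models. Section 6 lists what remains open.

## 2. Preliminaries

Risks are non-negative and have continuous distribution functions $F_i$, with tails $\overline F_i=1-F_i$. We write $[d]=\{1,\dots,d\}$, and $\lambda$ denotes Lebesgue measure in the dimension at hand. For $S\subset[d]$, the subscript $S$ on a vector, copula or measure denotes its projection onto the coordinates in $S$. Operations on vectors are componentwise.

### 2.1. Survival copulas and tail order functions

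The survival copula $\widehat C$ of $\boldsymbol Z$ is the distribution function of $\boldsymbol U=(\overline F_1(Z_1),\dots,\overline F_d(Z_d))$. Thus $N(s)=\#\{i:U_i\le s\}$ almost surely. A vector, or its copula, is *$k$-wise independent* if any $k$ of its components are independent.

**Definition 2.1.** A Borel measure $\mu$ on $(0,\infty)^d$ has *order* $\kappa>0$ if it is finite on bounded sets and $\mu(sB)=s^\kappa\mu(B)$ for all $s>0$ and Borel sets $B$. Its *mass* is $\mu((0,1]^d)$.

Such a measure charges no hyperplane $\{x_i=c\}$, since otherwise it would charge uncountably many disjoint ones. Hence its distribution function is continuous. If its mass is $m>0$, polar decomposition gives
$$\mu=m\int_0^\infty\Pr(s\boldsymbol X\in\cdot\,)\,\kappa s^{\kappa-1}\,\mathrm ds\tag{2.1}$$
for a random vector $\boldsymbol X$ with $\max\boldsymbol X=1$. Conversely, for any random $\boldsymbol X\in(0,1]^d$, the measure (2.1) has the scaling property and mass at least $m$.

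**Model 1.** Let $2\le k<d$. Let $\mu^T$ be a permutation-invariant measure of order $\kappa$ and mass one on $(0,\infty)^k$, with distribution function $T$. The survival copula $\widehat C$ follows Model 1 with parameters $(\kappa,T)$ if, for some $\ell$ slowly varying at $0$,
$$\lim_{s\downarrow0}\frac{\widehat C_S(s\boldsymbol x)}{s^\kappa\ell(s)}=T(\boldsymbol x)\qquad\text{for all }\boldsymbol x\in(0,\infty)^k\text{ and }|S|=k.\tag{2.2}$$

For $k=2$, every pair then has upper tail order pair $(\kappa,1)$ and upper tail order function $T$ in the sense of [6, Definition 3.5]. A $k$-wise independent copula follows Model 1 with $\kappa=k$, $\ell\equiv1$ and $T=\Pi_k$, where $\Pi_k(\boldsymbol x)=x_1\cdots x_k$.

### 2.2. Hidden regular variation

We write $\mathcal{RV}_\rho$ for the functions regularly varying at infinity with index $\rho$; see [2]. Suppose that
$$\lim_{s\downarrow0}\frac{\widehat C(s\boldsymbol x)}{s^\kappa\ell(s)}=\mu((\boldsymbol0,\boldsymbol x]),\qquad\boldsymbol x\in(0,\infty)^d,\tag{2.3}$$
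for a non-zero measure $\mu$ of order $\kappa$. If all margins have the tail $\overline F\in\mathcal{RV}_{-\alpha}$ with $\alpha>0$, then monotonicity and continuity of the limit give
$$\lim_{t\to\infty}\frac{\Pr(\boldsymbol Z>t\boldsymbol z)}{\overline F(t)^\kappa\,\ell(\overline F(t))}=\mu((\boldsymbol0,\boldsymbol z^{-\alpha}]).\tag{2.4}$$
When the pairs are asymptotically tail independent, this is hidden regular variation on $(0,\infty)^d$ with index $\alpha\kappa$.

## 3. Hidden regular variation with prescribed margins

In this section we identify the measures that can occur in (2.3). They also control the joint tail when no limit exists.

**Definition 3.1.** A measure $\mu$ of order $\kappa$ on $(0,\infty)^d$ is *admissible* for $T$ if $\mu_S\le\mu^T$ whenever $|S|=k$. The supremum of the masses of admissible measures is denoted by $c_d(T)$. We put $c_d=c_d(\Pi_2)$.

Clearly $c_d(T)\le1$. Dropping a coordinate shows that $c_d(T)$ is non-increasing in $d$.

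**Theorem 3.2.** *Let $2\le k<d$, and let $(\kappa,T)$ be as in Model 1.*

*(a) The supremum $c_d(T)$ is attained, and every copula satisfying (2.2) obeys*
$$\liminf_{s\downarrow0}\frac{\widehat C(s,\dots,s)}{s^\kappa\ell(s)}\le c_d(T).$$

*(b) If $\kappa>1$ and $\mu$ is admissible for $T$, then some copula satisfies (2.2) and (2.3) with $\ell\equiv1$.*

*(c) A function on $(0,\infty)^d$ is the limit of $s^{-k}\widehat C(s\boldsymbol x)$ for some $k$-wise independent copula if and only if it is the distribution function of a measure admissible for $\Pi_k$. The copula can be chosen to coincide with that function on $(0,2^{-d}]^d$.*

The same constants govern the event that only some of the risks are large.

**Corollary 3.3.** *Let $2\le k<j\le d$. Every $k$-wise independent vector satisfies*
$$\liminf_{s\downarrow0}\frac{\Pr(N(s)\ge j)}{s^k}\le c_j(\Pi_k)\binom dk\Big/\binom jk .$$
*For some $k$-wise independent vector, the ratio on the left equals the bound for all $s\le2^{-d}$.*

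The proofs use two lemmas. The first averages over scales.

**Lemma 3.4.** *The supremum $c_d(T)$ is attained. Moreover, let $\boldsymbol U\in[0,\infty)^d$ be a random vector and let $g$ be regularly varying at $0$ with index $\kappa$. Suppose that*
$$\limsup_{s\downarrow0}\frac{\mathbb Ef(\boldsymbol U_S/s)}{g(s)}\le\int f\,\mathrm d\mu^T$$
*for all $|S|=k$ and all continuous, compactly supported $f\ge0$ on $[0,\infty)^k$. Then*
$$\liminf_{s\downarrow0}\frac{\Pr(\max\boldsymbol U\le s)}{g(s)}\le c_d(T).$$

*Proof.* Let $\mathcal M$ be the set of Radon measures $\nu$ on $[0,\infty)^d$ with $\nu_S\le\mu^T$ for all $|S|=k$. Its members are carried by $(0,\infty)^d$ and are uniformly bounded on each compact set. Membership is equivalent to
$$\int f(\boldsymbol x_S)\chi(\boldsymbol x)\,\nu(\mathrm d\boldsymbol x)\le\int f\,\mathrm d\mu^T$$
for all $|S|=k$ and all continuous, compactly supported $f\ge0$ and $0\le\chi\le1$. Hence $\mathcal M$ is convex and vaguely compact. The admissible measures form a closed subset, and the measure of a compact set is upper semicontinuous. So $c_d(T)$ is attained.

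Let $c$ be the lower limit in the statement, and put
$$\mathcal M_c=\{\nu\in\mathcal M:\ \nu([0,r]^d)\ge cr^\kappa\text{ for all }r>0\}.$$
This set is convex and compact. The measures $\Pr(\boldsymbol U/s\in\cdot\,)/g(s)$ are eventually bounded on each compact set, so they have a vague limit point as $s\downarrow0$. This limit point lies in $\mathcal M_c$, by the hypothesis and upper semicontinuity.

The maps $\nu\mapsto r^{-\kappa}\nu(r\,\cdot\,)$, $r>0$, are continuous and linear, commute with each other, and preserve $\mathcal M_c$. By the Markov–Kakutani theorem [9, Theorem V.10.6], such a family has a common fixed point in any non-empty invariant compact convex set. This fixed point is admissible and has mass at least $c$. ∎

The second lemma completes a prescribed joint tail to an exactly $k$-wise independent law. Fix $\delta\in(0,1)$, and let $\pi$ be the uniform distribution on $(\delta,1]$. Given measures $\omega_S$ on $(0,\delta]^S$, where $\omega_\emptyset$ is a number, put
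$$P=\sum_{S\subset[d]}\omega_S\otimes\pi^{\otimes([d]\setminus S)}.\tag{3.1}$$

**Lemma 3.5.** *Let $\delta\le2^{-d}$. Suppose that the measures $\omega_S$ are given for $|S|>k$ and satisfy*
$$\sum_{S'\supsetneq S}(\omega_{S'})_S\le\lambda\qquad\text{whenever }|S|=k.$$
*Then the remaining $\omega_S$ can be chosen so that $P$ is a probability measure whose $k$-dimensional margins are uniform on $[0,1]^k$.*

*Proof.* For $|S|=k,k-1,\dots,0$ define successively
$$\omega_S=\lambda|_{(0,\delta]^S}-\sum_{S'\supsetneq S}(\omega_{S'})_S,$$
reading $\lambda$ as $1$ when $S=\emptyset$. For $|S|=k$ we have $0\le\omega_S\le\lambda$ by assumption.

Let $|S|<k$. Each term of the sum is then at most $\delta\lambda$. If $|S'|\le k$, this follows from the induction hypothesis. If $|S'|>k$, first project onto a $k$-set between $S$ and $S'$. There are fewer than $2^d$ terms, so again $0\le\omega_S\le\lambda$.

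By construction, $P(\boldsymbol x_S\in B)=\lambda(B)$ for $|S|\le k$ and $B\subset(0,\delta]^S$. In particular, $P$ has total mass one. Now let $S,S'$ be disjoint with $|S|+|S'|=k$, and let $B'\subset(\delta,1]^{S'}$. By (3.1) and inclusion–exclusion,
$$\begin{aligned}P(\boldsymbol x_S\in B,\ \boldsymbol x_{S'}\in B')&=\pi^{\otimes S'}(B')\,P(\boldsymbol x_S\in B,\ x_i>\delta\text{ for all }i\in S')\\&=\pi^{\otimes S'}(B')\,\lambda(B)(1-\delta)^{|S'|}=\lambda(B)\lambda(B').\end{aligned}$$
This proves the claim. ∎

*Proof of Theorem 3.2.* (a) The convergence (2.2) implies vague convergence on $[0,\infty)^k$. So Lemma 3.4 applies with $g(s)=s^\kappa\ell(s)$.

(b) Fix $a\in(1,\kappa)$ and let $G_S=\{\boldsymbol x\in(0,\delta]^S:\min\boldsymbol x\ge(\max\boldsymbol x)^a\}$. In (3.1) take
$$\omega_{[d]}=\mu|_{G_{[d]}},\qquad\omega_S=(\mu^T-\mu_S)|_{G_S}\ \ (|S|=k),\qquad\omega_{\{i\}}=\lambda|_{(0,\delta]},$$
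and $\omega_S=0$ for all other non-empty $S$. For small $\delta$, we can choose $\omega_\emptyset\ge0$ so that $P$ is a probability measure. Its margins are continuous.

On $G_S$, the inequality $x_i\le s$ forces $\max\boldsymbol x\le s^{1/a}$. Therefore
$$P(x_i\le s)=s+O(s^{\kappa/a})\sim s .$$
The sets $G_S/s$ increase to $(0,\infty)^S$ as $s\downarrow0$. By monotone convergence, the distribution function of $P$ satisfies (2.2) and (2.3) with $\ell\equiv1$. The limits are continuous and the marginal distribution functions are asymptotic to the identity, so the copula of $P$ has the same limits.

(c) Suppose that the limit exists, and let $\nu$ be a vague limit point of $s^{-k}\Pr(\boldsymbol U/s\in\cdot\,)$. As in Lemma 3.4, $\nu_S\le\lambda$ for $|S|=k$. Hence $\nu$ charges no hyperplane $\{x_i=c\}$, and the limit is the distribution function of $\nu$. The limit is homogeneous of degree $k$, so $\nu$ is admissible.

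Conversely, given an admissible $\mu$, apply Lemma 3.5 with $\delta=2^{-d}$, $\omega_{[d]}=\mu|_{(0,\delta]^d}$, and $\omega_S=0$ for $k<|S|<d$. ∎

*Proof of Corollary 3.3.* Let $\boldsymbol U'$ list the $j$ smallest components of $\boldsymbol U$ in uniformly random order. Counting ordered $k$-tuples shows that each $k$-dimensional margin of $\boldsymbol U'$ is at most $\binom dk\binom jk^{-1}\lambda$. The bound follows from Lemma 3.4 in dimension $j$.

For equality, let $\mu$ be a maximizer in dimension $j$, and let $\delta=2^{-d}$. In Lemma 3.5 take
$$\omega_S=\binom{d-k}{j-k}^{-1}\mu|_{(0,\delta]^j}\qquad\text{for }|S|=j,$$
and $\omega_S=0$ for all other $|S|>k$. Then $\Pr(N(s)\ge j)=\binom dj\binom{d-k}{j-k}^{-1}c_j(\Pi_k)s^k$ for $s\le\delta$, which is the asserted value. ∎

**Remark 3.6.**

1. Replacing $\mu$ by $\delta^{k-j}\lambda$ in the last construction gives $\Pr(N(\delta)\ge j)=\binom dk\binom jk^{-1}\delta^k$, for any chosen $\delta\le2^{-d}$. This confirms that (1.2) is optimal at each fixed small level.
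2. The lower limit cannot be replaced by an upper limit. Let $U_3$ be the binary digitwise sum modulo two of independent uniform variables $U_1,U_2$, as in [11]. The triple is pairwise independent, and $\widehat C(s,s,s)=s^2$ whenever $s=2^{-n}$.

## 4. The sharp constants

### 4.1. Tail order functions of product form

The function $T(x,y)=(xy)^{\kappa/2}$ arises for the independence and Gaussian copulas, for Morgenstern copulas with parameter above $-1$, and for two of the three Archimedean classes in [6, Example 3.9]. The map $\boldsymbol x\mapsto\boldsymbol x^{\kappa/2}$ turns measures of order $\kappa$ into measures of order $2$, preserves mass, and sends $\mu^T$ to $\lambda$. Hence $c_d(T)=c_d$ for all these functions.

**Theorem 4.1.** *The following statements hold.*

*(a) $c_3=3-3/\sqrt2=0.8786\ldots$*

*(b) As $d\to\infty$,*
$$c_d=\frac14+(1+o(1))\sqrt{\frac{\log d}{18d}}.$$

We first express admissibility through the ratios of coordinates, and then prove the two halves of (b) separately.

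**Lemma 4.2.** *Let $m>0$. Then $c_d\ge m$ if and only if some random vector $\boldsymbol X\in(0,1]^d$ satisfies*
$$m\,\mathbb E\sum_{i<j}\frac1{(X_i\vee X_j)^2}\,\varphi\!\left(\frac{X_i\wedge X_j}{X_i\vee X_j}\right)\le\binom d2\int_0^1\varphi(r)\,\mathrm dr\tag{4.1}$$
*for all Borel $\varphi\ge0$. In that case one can take $\max\boldsymbol X=1$. With $t_i=-\log X_i$ and $W=\binom d2/m$, condition (4.1) is equivalent to*
$$\mathbb E\sum_{i\ne j}e^{t_i+t_j}K(t_i-t_j)\le W\int_{\mathbb R}K(u)\,\mathrm du\qquad\text{for all even Borel }K\ge0.\tag{4.2}$$

*Proof.* By polar decomposition, one symmetric measure of order $2$ on $(0,\infty)^2$ is dominated by another exactly when the same holds for the images of their restrictions to $(0,1]^2$ under $(x,y)\mapsto(x\wedge y)/(x\vee y)$. For $\lambda$, this image is the uniform distribution on $(0,1]$. For $\int_0^\infty\delta_{(sx,sy)}\,2s\,\mathrm ds$, it is an atom of size $(x\vee y)^{-2}$.

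Thus (4.1) says that the average of the measure (2.1) over coordinate permutations is admissible. Such averaging preserves mass and admissibility, which proves the first two assertions. For (4.2), substitute $\varphi(r)=K(\log r)/r$. ∎

**Proposition 4.3.** *As $d\to\infty$,*
$$c_d\le\frac14+\sqrt{\frac{\log d}{18d}}+O(d^{-1/2}).$$

*Proof.* Take $t_1,\dots,t_d\ge0$ satisfying (4.2) with $m=c_d$. We may assume $W\le2d^2$, since otherwise $c_d<1/4$. Define $L$ by $e^{2L}=\sqrt d\log d$, and let $R=\#\{i:t_i>L\}$.

For $0<w\le1$ put
$$\chi_w(t)=\frac2w\Big(1-\frac tw\Big)\mathbf 1_{[0,w]}(t),\qquad K_w(u)=\int\chi_w(t)\chi_w(t+u)\,\mathrm dt.$$
The function $\chi_w$ is a probability density with mean $w/3$. The function $K_w$ is an even probability density, with $K_w(0)=4/(3w)$ and $K_w(u)\ge5/(12w)$ for $|u|\le w/2$.

Let $Q_w$ be the part of $\sum_{i\ne j}e^{t_i+t_j}K_w(t_i-t_j)$ in which $t_i,t_j\le L$. Let $Q_w'$ be the part in which $t_i,t_j>L$. By (4.2),
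$$\mathbb EQ_w+\mathbb EQ_w'\le W.\tag{4.3}$$

**Step 1.** We bound $Q_w$ from below. The function $G(t)=\sum_{t_i\le L}e^{t_i}\chi_w(t-t_i)$ is supported in $[0,L+1]$, and
$$Q_w=\int G^2-\frac4{3w}\sum_{t_i\le L}e^{2t_i}.$$
Moreover,
$$\int G(t)e^{-t}\,\mathrm dt\ge(d-R)\Big(1-\frac w3\Big),\qquad\int G(t)e^t\,\mathrm dt\ge\sum_{t_i\le L}e^{2t_i}.$$
Integrate the inequality $G^2\ge2G\psi-\psi^2$ over $[0,L+1]$, with $\psi(t)=2de^{-t}+2e^t/(3w)$. The terms containing $\sum e^{2t_i}$ cancel, and we obtain
$$Q_w\ge2d^2-\frac43d^2w-4dR-\frac{8d(L+1)}{3w}-\frac{2e^{2L}}{w^2}.\tag{4.4}$$

**Step 2.** We show that $r:=\mathbb ER=O(\sqrt d)$. Take $w=d^{-1/2}\log d$. Then (4.3) and (4.4) give
$$\mathbb EQ_w'\le O(d^{3/2}\log d)+4dr.$$
For integers $0\le j\le2\sqrt d$, let $n_j$ count the $t_i$ in $(L+jw/2,\,L+(j+1)w/2]$. These intervals cover $(L,\log d]$. Keeping only pairs within the same interval, we find
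$$Q_w'\ge\frac5{12w}\sum_je^{2L+jw}(n_j-1)_+^2.$$
Since $\sum_je^{-jw}\le2/w$, the Cauchy–Schwarz inequality yields
$$\mathbb E\Big(\sum_j(n_j-1)_+\Big)^2\le5e^{-2L}\,\mathbb EQ_w'=O(d+\sqrt d\,r).$$

Let $R'$ count the $t_i$ above $\log d$. Taking $K(u)=e^{-|u|}$ in (4.2) gives $d^2\,\mathbb E\{R'(R'-1)\}\le2W\le4d^2$, so $\mathbb ER'\le3$. Altogether,
$$r\le2\sqrt d+4+O\big((d+\sqrt d\,r)^{1/2}\big),$$
and hence $r=O(\sqrt d)$.

**Step 3.** Now take $w=\sqrt{\log d/(2d)}$. Since $L+1=\frac14\log d+O(\log\log d)$, relations (4.3) and (4.4) together with Step 2 give
$$W\ge2d^2-\frac83d^2w-O(d^{3/2}).$$
Therefore $c_d=\binom d2/W\le\frac14+\frac w3+O(d^{-1/2})$, as asserted. ∎

**Proposition 4.4.** *We have*
$$\liminf_{d\to\infty}\Big(c_d-\frac14\Big)\sqrt{\frac d{\log d}}\ge\frac1{\sqrt{18}}.$$

*Proof.* Fix an integer $M\ge1$ and $\rho\in(0,1)$. Implied constants may depend on both. Put
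$$h=\rho\sqrt{\frac{\log d}{2M(M+1)d}},\qquad D=d+d^{1/2}(\log d)^{1/4},\qquad J=\Big\lfloor\frac{\log(dh)}{2h}\Big\rfloor\sim\frac{\log d}{4h}.$$
We place points in cells of logarithmic width $h$, with densities given by a sequence whose autocorrelation is constant at lags $1,\dots,M$.

**Step 1.** Define $\theta$ by $\theta\sum_{i=1}^Me^{ih}=1$, so that $M\theta<1$. Let $u_j=0$ for $j<0$, let $u_0=1$, and let
$$u_j=\theta\sum_{i=1}^Mu_{j-i},\qquad j\ge1.$$
Then $e^{jh}u_j$ is the probability that a random walk started at $0$ visits $j$, when its steps equal $i\in\{1,\dots,M\}$ with probability $\theta e^{ih}$. In particular, $u_j\le e^{-jh}$. The mean step tends to $(M+1)/2$, so Wald's identity gives
$$\sum_{j=0}^Je^{jh}u_j\ge(1+o(1))\frac{2J}{M+1}.\tag{4.5}$$

The autocorrelations $A_n=\sum_ju_ju_{j+n}$ satisfy $A_{-n}=A_n$ and the Yule–Walker equations (cf. [3])
$$A_0=1+\theta\sum_{i=1}^MA_i,\qquad A_n=\theta\sum_{i=1}^MA_{n-i}\quad(n\ge1).$$
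Given $A_0$, the equations for $1\le n\le M$ have a unique solution, because $(M-1)\theta<1$. They also admit a constant solution. Hence $A_1=\dots=A_M=:A$, and solving gives
$$A=\frac\theta{(1+\theta)(1-M\theta)},\qquad A_0-A=\frac1{1+\theta}.\tag{4.6}$$
By induction, $A_n\le A$ for every $n\ge1$.

**Step 2.** The cell $(e^{-(j+1)h},e^{-jh}]$ has length $l_j=(1-e^{-h})e^{-jh}$. Put $\bar n_j=vu_jl_j$, where $v$ is chosen so that $\sum_{j\ge0}\bar n_j=D$. The generating function of $(u_j)$ gives
$$v=D\,\frac{1-\theta\sum_{i=1}^Me^{-ih}}{1-e^{-h}}=D\,\frac{2\theta\sum_{i=1}^M\sinh(ih)}{1-e^{-h}}=D\theta M(M+1)\Big(1+\frac h2+O(h^2)\Big).$$
We also have
$$M\theta=1-\frac{M+1}2h+O(h^2),\qquad\frac{(M+1)\theta}{1+\theta}=1-\frac M2h+O(h^2),$$
and
$$1-M\theta=\theta\sum_{i=1}^M(e^{ih}-1)=\frac{\theta M(M+1)h}2\Big(1+\frac{2M+1}6h+O(h^2)\Big).$$
Inserting these expansions into (4.6) yields
$$hv^2A=2D^2\Big(1-\frac{4M-1}3h+O(h^2)\Big),\qquad v^2(A_0-A)\sim M(M+1)d^2.\tag{4.7}$$

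**Step 3.** Choose independent integers $n_j\in\{\lfloor\bar n_j\rfloor,\lfloor\bar n_j\rfloor+1\}$ with means $\bar n_j$. Then $\operatorname{Var}n_j\le\min(1,\bar n_j)$, and so
$$\mathbb E\{n_j(n_j-1)\}\le\bar n_j^2-(\bar n_j-1)_+.$$
Independently place $n_j$ uniform points in the $j$th cell, for each $j$. The negative logarithm of such a point has density $e^{-t}/l_j$ on $[jh,(j+1)h)$.

For this configuration, the left side of (4.2) therefore equals
$$\int K(u)\sum_{n\in\mathbb Z}B_n\,(h-|u-nh|)_+\,\mathrm du,$$
where $B_n=v^2A_n\le v^2A$ for $n\ne0$, and
$$B_0=\sum_{j\ge0}\frac{\mathbb E\{n_j(n_j-1)\}}{l_j^2}\le v^2A_0-\sum_{j=0}^J\frac{\bar n_j-1}{l_j^2}.$$
By (4.5) and $v\sim(M+1)d$,
$$\sum_{j=0}^J\frac{\bar n_j}{l_j^2}=\frac v{1-e^{-h}}\sum_{j=0}^Je^{jh}u_j\ge(1+o(1))\frac{d\log d}{2h^2}=(1+o(1))\frac{M(M+1)d^2}{\rho^2}.$$
On the other hand, $\sum_{j=0}^Jl_j^{-2}=O(e^{2Jh}h^{-3})=O(d/h^2)=o(d^2)$. Since $\rho<1$, the second relation in (4.7) shows that $B_0\le v^2A$ for large $d$. As $\sum_n(h-|u-nh|)_+=h$, the left side of (4.2) is at most $hv^2A\int K$.

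**Step 4.** The total number $n_*=\sum_jn_j$ of points has mean $D$. Since $\bar n_j\le vhe^{-2jh}$,
$$\operatorname{Var}n_*\le J+1+\sum_{j>J}\bar n_j=O(J+1/h)=O(\sqrt{d\log d}).$$
Chebyshev's inequality gives $\Pr(n_*<d)=O(d^{-1/2})=o(h)$.

Condition on $n_*\ge d$ and retain $d$ of the points. Because $D/d=1+o(h)$, the resulting vector satisfies (4.2) with
$$W=\frac{hv^2A}{\Pr(n_*\ge d)}=2d^2\Big(1-\frac{4M-1}3h+o(h)\Big).$$
By Lemma 4.2, the lower limit in the statement is at least
$$\frac{\rho\,(4M-1)}{12\sqrt{2M(M+1)}}.$$
Let $\rho\uparrow1$ and $M\to\infty$. ∎

*Proof of Theorem 4.1.* Part (b) follows from the two propositions. For (a), put $q=1/\sqrt2$.

**Step 1.** Take $\varphi(r)=\max(1,3-r^{-2})$, whose integral over $(0,1]$ is $4-2\sqrt2$. If the ordered coordinates of $\boldsymbol X$ are $1\ge y\ge z$, the sum in (4.1) is
$$\varphi(y)+\varphi(z)+y^{-2}\varphi(z/y)\ge(3-y^{-2})+1+y^{-2}=4.$$
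Hence $4c_3\le3(4-2\sqrt2)$, that is, $c_3\le3(1-q)$.

**Step 2.** Consider the equation
$$(\sqrt2-1)\,g(s)+\int_q^1g(s/y)\,\frac{\mathrm dy}y=q,\qquad0<s\le1,\tag{4.8}$$
where $g=0$ on $(1,\infty)$. We have $\int_q^1\mathrm dy/y=\frac12\log2<\sqrt2-1$. Solving (4.8) for $g(s)$ therefore defines a sup-norm contraction of the set of Borel functions $g:(0,1]\to[0,q/(\sqrt2-1)]$ into itself. Let $g$ be its fixed point. Integrating (4.8) gives $(\sqrt2-q)\int_0^1g=q$, so $g$ is a probability density.

Let $\xi$ be uniform on $[q,1]$, let $\zeta$ be independent of $\xi$ with density $g$, and put $\boldsymbol X=(1,\xi,q\xi\zeta)$. By (4.8),
$$(1-q)\,\mathbb E\{\varphi(\xi)+\varphi(q\xi\zeta)+\xi^{-2}\varphi(q\zeta)\}=\int_q^1\varphi(r)\,\mathrm dr+q\int_0^1\varphi(qs)\,\mathrm ds=\int_0^1\varphi(r)\,\mathrm dr.$$
Thus (4.1) holds with equality for $m=3(1-q)$. ∎

Together with Corollary 3.3, this proves (1.3) and its sharpness.

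### 4.2. General tail order functions

For large $d$, a bound is available in terms of the behavior of $\mu^T$ near the diagonal alone.

**Theorem 4.5.** *Let $(\kappa,T)$ be as in Model 1, put $b=\kappa/(k-1)$, and suppose that*
$$\Lambda=\liminf_{h\downarrow0}h^{-k}\mu^T\big((e^{-h},1]^k\big)<\infty.$$
*Then*
$$\lim_{d\to\infty}c_d(T)\le\Lambda\,\frac{(k-1)^{k-1}}{\kappa^k}.$$
*Equality holds if $\mu^T(\mathrm d\boldsymbol x)\ge\Lambda\,(x_1\cdots x_k)^{b-1}(\max\boldsymbol x)^{-b}\,\mathrm d\boldsymbol x$.*

*Proof.* Write an admissible measure of mass $m\in(0,1]$ as in (2.1), with $\max\boldsymbol X=1$, and let $H=d^{-1}\sum_i\delta_{X_i}$. Sampling $k$ indices with and without replacement gives laws within $k^2/d$ in total variation. Averaging the inequalities $\mu_S(B^k)\le\mu^T(B^k)$ over $|S|=k$ therefore yields
$$m\,\mathbb E\int_0^\sigma H(B/s)^k\,\kappa s^{\kappa-1}\,\mathrm ds\le\mu^T(B^k)+\frac{k^2\sigma^\kappa}d\tag{4.9}$$
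for all Borel $B\subset(0,\infty)$ and $\sigma\ge1$. The choice $B=(0,1]$ gives
$$m\,\mathbb E\{H((0,1/\sigma])^k\}\le\sigma^{-\kappa}+k^2/d.\tag{4.10}$$

For $B=(e^{-h},1]$, Fubini's theorem and Hölder's inequality give
$$h^kH([1/\sigma,1])^k\le\Big(\int_{e^{-h}}^\sigma H(B/s)\,\frac{\mathrm ds}s\Big)^k\le\frac{e^{\kappa h}}{b^{k-1}}\int_0^\sigma H(B/s)^ks^{\kappa-1}\,\mathrm ds.$$
By (4.9), it follows that
$$m\,\kappa b^{k-1}e^{-\kappa h}h^k\,\mathbb E\{H([1/\sigma,1])^k\}\le\mu^T\big((e^{-h},1]^k\big)+\frac{k^2\sigma^\kappa}d.$$
We may assume $\lim_dc_d(T)>0$, and take $m=c_d(T)$. By (4.10), the expectation tends to one as $d\to\infty$ and then $\sigma\to\infty$. Letting $h\downarrow0$ along a sequence that realizes $\Lambda$ gives the bound $\Lambda/(\kappa b^{k-1})$, which is the asserted one.

For equality, let $X_1,\dots,X_d$ be independent with density $bx^{b-1}$ on $(0,1]$, and take $m=\Lambda/(\kappa b^{k-1})$ in (2.1). Since $kb-\kappa=b$, every $k$-dimensional projection has density
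$$m\kappa b^k(x_1\cdots x_k)^{b-1}\int_{\max\boldsymbol x}^\infty s^{-b-1}\,\mathrm ds=\Lambda\,(x_1\cdots x_k)^{b-1}(\max\boldsymbol x)^{-b}.$$
So the measure is admissible, and its mass is at least $m$. ∎

**Example 4.6.**

(a) For $T=\Pi_k$ we have $\Lambda=1$, and the condition for equality reads $\prod_i(x_i/\max\boldsymbol x)^{1/(k-1)}\le1$. Hence
$$\lim_{d\to\infty}c_d(\Pi_k)=\frac{(k-1)^{k-1}}{k^k}.$$
By Theorem 3.2(c), each $c_d(\Pi_k)$ is attained by an exactly $k$-wise independent vector.

(b) The remaining Archimedean class in [6, Example 3.9] has $\kappa=1$, and its measure $\mu^T$ has density $1/\{2(x+y)\log2\}$. The condition for equality holds, so $c_d(T)\to1/(4\log2)$.

## 5. Asymptotic behavior of risk measures

In this section $\overline F\in\mathcal{RV}_{-\alpha}$ is a fixed continuous tail with $\alpha>1$. We put $\gamma=1/\alpha$ and $\beta=\sqrt{1-\gamma}$.

**Model 2.** The vector $\boldsymbol Z\in[0,\infty)^d$ is pairwise independent and its margins have tail $\overline F$. It satisfies (2.3) with $\kappa=2$, $\ell\equiv1$ and a measure $\mu$ of mass $m>0$.

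By Theorem 3.2(c), the measures occurring in Model 2 are exactly the non-zero measures admissible for $\Pi_2$. The integrability condition that [6, Theorem 4.1] has to assume is automatic for the pair $(Z_i,\min\boldsymbol Z)$, as the next proof shows.

**Proposition 5.1.** *Under Model 2, let $I_i=\int_{(0,1]^d}x_i^{-\gamma}\,\mu(\mathrm d\boldsymbol x)$. Then $0<I_i<\infty$, and*
$$\lim_{t\to\infty}\frac{\mathbb E\{Z_i\mathbf 1(\min\boldsymbol Z>t)\}}{t\,\overline F(t)^2}=I_i,\qquad\lim_{p\downarrow0}\frac{\mathrm{MES}^{\min}_i(p)}{\mathrm{VaR}_{1-\sqrt p}(Z_i)}=m^{\gamma/2-1}I_i.$$

*Proof.* The first ratio equals
$$\frac{\Pr(\min\boldsymbol Z>t)}{\overline F(t)^2}+\int_1^\infty\frac{\Pr(Z_i>tz,\ \min\boldsymbol Z>t)}{\overline F(t)^2}\,\mathrm dz.$$
By pairwise independence, the integrand is at most $\overline F(tz)/\overline F(t)$. Potter's bound [2, Theorem 1.5.6] dominates this by $2z^{-(1+\alpha)/2}$ for large $t$. The first limit now follows from (2.4) and dominated convergence.

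For $t=\mathrm{VaR}_{1-p}(\min\boldsymbol Z)$ we have $p=\Pr(\min\boldsymbol Z>t)\sim m\overline F(t)^2$. Hence $t\sim m^{\gamma/2}\mathrm{VaR}_{1-\sqrt p}(Z_i)$, which gives the second limit. ∎

The number $\bar I=d^{-1}\sum_iI_i$ measures the expected loss per institution in a joint default. The bivariate calculation bounds it by $\alpha/(\alpha-1)$. We now determine how far this bound can be lowered in a large system.

**Theorem 5.2.** *Let $e_d(\alpha)$ be the supremum of $\bar I$ over Model 2. Then*
$$\lim_{d\to\infty}e_d(\alpha)=\frac{(1+\beta)^2}{4\beta(1+\beta^2)^2},\qquad\beta=\sqrt{1-1/\alpha}.$$

For $\alpha=2$, the limit is about $0.458$, whereas the bivariate bound is $2$.

*Proof.* In $L^2((0,1],\mathrm dr/r)$ let $f_1(r)=r$ and $f_2(r)=r^{1-\gamma}$. Buzano's inequality [4] states that
$$\langle g,f_1\rangle\langle g,f_2\rangle\le\Gamma\|g\|^2,\qquad\Gamma=\frac{\|f_1\|\|f_2\|+\langle f_1,f_2\rangle}2=\frac{(1+\beta)^2}{4\beta(1+\beta^2)}.\tag{5.1}$$
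Indeed, for unit vectors $a,a'$ one has $4\langle g,a\rangle\langle g,a'\rangle\le\langle g,a+a'\rangle^2\le\|g\|^2\|a+a'\|^2$. Equality holds in (5.1) for $g=f_1+\beta f_2$. We must show that $e_d(\alpha)\to\Gamma/(2-\gamma)$.

**Step 1.** Let $f$ be the probability density on $(0,1]$ proportional to $f_1+\beta f_2$, so that $\langle f,f_1\rangle=1$. In (2.1) take independent $X_i$ with density $f$, and $m=1/(2\|f\|^2)$. By the Cauchy–Schwarz inequality, every bivariate projection has density
$$2m\int_0^\infty f(x/s)f(y/s)\,\frac{\mathrm ds}s\le1.$$
So the measure is admissible. Keeping only $s\le1$ in (2.1), we obtain for every $d$
$$e_d(\alpha)\ge\frac{2m\langle f,f_2\rangle}{2-\gamma}=\frac\Gamma{2-\gamma}.$$

**Step 2.** Let $\mu$ be any non-zero admissible measure, with $m$ and $H$ as in the proof of Theorem 4.5. Then
$$(2-\gamma)\bar I=2m\,\mathbb E\int x^{-\gamma}\,H(\mathrm dx).$$
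For $\sigma\ge1$, let $H_1=H([1/\sigma,1])$ and $H_2=\int_{[1/\sigma,1]}x^{-\gamma}H(\mathrm dx)$. Since $H_2\le\sigma^\gamma$,
$$\int x^{-\gamma}\,H(\mathrm dx)\le H_1H_2+2\int_{(0,1/\sigma)}x^{-\gamma}\,H(\mathrm dx).$$
For non-increasing $\varphi\ge0$, admissibility gives
$$m\,\mathbb E\int\varphi\,\mathrm dH\le\frac1d\sum_i\int_{(0,1]^d}\varphi(x_i)\,\mu(\mathrm d\boldsymbol x)\le\int_0^1\varphi(r)\,\mathrm dr.$$
Consequently,
$$(2-\gamma)\bar I\le2m\,\mathbb E(H_1H_2)+\frac{4\sigma^{\gamma-1}}{1-\gamma}.\tag{5.2}$$

Let $B=(e^{-h},1]$ with $h>0$. For $r\in(0,1]$, define $g(r)=sH(B/s)\mathbf 1(s\le\sigma)$, where $s=e^{-h}/r$. Fubini's theorem gives $\langle g,f_i\rangle\ge he^{-h}H_i$ for $i=1,2$. Moreover, (4.9) gives $2m\,\mathbb E\|g\|^2\le h^2+4\sigma^2/d$. By (5.1),
$$2m\,\mathbb E(H_1H_2)\le\Gamma e^{2h}\Big(1+\frac{4\sigma^2}{dh^2}\Big).$$
Insert this into (5.2), and let $d\to\infty$, then $\sigma\to\infty$ and $h\downarrow0$. ∎

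The last two examples compare models that have exactly the same bivariate distributions.

**Example 5.3.** Let $\mu$ be the image of $\lambda$ on $(0,\infty)^2$ under $(y,z)\mapsto(2|y-z|,y,z)$. Its projection onto the last two coordinates is $\lambda$. In each of the other two projections there are at most two preimages, each contributing density $1/2$. So $\mu$ is admissible.

Take the copula constructed in Theorem 3.2(c), and put $Z_i=U_i^{-\gamma}$. For small $s$, the term $\omega_{[3]}$ in (3.1) carries the whole event $\{U_2\le s,U_3\le s\}$. Hence, for all large $t$,
$$\mathbb E(Z_1\mid Z_2>t,\,Z_3>t)=t\int_0^1\!\!\int_0^1(2|y-z|)^{-\gamma}\,\mathrm dy\,\mathrm dz=\frac{2^{1-\gamma}}{(1-\gamma)(2-\gamma)}\,t.$$
Under mutual independence, this conditional expectation is the constant $\mathbb EZ_1$. Linear growth is the fastest possible: the inequality $Z_1\le t+(Z_1-t)_+$ gives the upper bound $t/(1-\gamma)$ for every pairwise independent triple with these margins.

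**Example 5.4.** Consider the additive model $\boldsymbol Z=\boldsymbol Y+(V,\dots,V)$ with $d\ge3$. Here $\boldsymbol Y$ is pairwise independent with marginal tail $\overline F$, and $V\ge0$ is independent of $\boldsymbol Y$ with tail in $\mathcal{RV}_{-\alpha_0}$. Then $\min\boldsymbol Z=V+\min\boldsymbol Y$. We use the standard fact that adding a variable with negligible tail leaves a regularly varying tail asymptotically unchanged [14].

If $\alpha_0<2\alpha$, then $\Pr(\min\boldsymbol Z>t)\sim\Pr(V>t)$ for every such $\boldsymbol Y$. For mutually independent $Y_i$, this remains true whenever $\alpha_0<d\alpha$. If $\alpha_0>2\alpha$, however, the extremal vector $\boldsymbol Y$ from Theorem 3.2(c) gives
$$\Pr(\min\boldsymbol Z>t)\sim c_d\,\overline F(t)^2,$$
which is of larger order than $\Pr(V>t)$. So under pairwise independence, the threshold $2\alpha$ in [6, Corollary 3.4] cannot be raised in any dimension.

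## 6. Conclusion

Under pairwise independence, the rate that bivariate theory gives for the joint tail is best possible in every dimension, even among hidden regularly varying models. The constant is not. It falls to $3-3/\sqrt2$ for three risks, and approaches $1/4$ at the rate $\sqrt{\log d/(18d)}$.

We have not determined $c_d$ for any fixed $d\ge4$, nor the best constant in Example 5.3. For dependent pairs, our extremal models reproduce the tail order and the tail order function, but not a prescribed bivariate copula. In particular, we do not know whether $c_d$ is attained when all pairs have exactly the same Gaussian copula with non-zero correlation.
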